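# Optimal Regret Separation for Decision Policies Under Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are only partly observed, the performance gap between two policies can be bounded directly or by subtracting separate bounds. Guerdan et al. (2024) gave lower bounds on the width saved by the direct approach, for binary actions, binary outcomes and a short list of measures. We prove a separation theorem for any finite numbers of actions and outcomes and for nonlinear measures of the confusion matrix. Given lower bounds on how fast a measure responds to relabeling, the theorem guarantees a saving at each endpoint for every compact uncertainty set. The guarantee is the best possible whenever the policies have different action frequencies. For such policies and product uncertainty sets, we show that all measures retain the saving of the corresponding linear utilities if and only if the set is submodular. The marginal sensitivity model, instrumental variable bounds and bounded label noise have this property. Rosenbaum's model need not. In the binary setting we determine the saving exactly and give sharp, sometimes much shorter, regret intervals for randomized policies.

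## 1 Introduction

An organization that plans to replace a decision policy needs evidence that the replacement performs better. Its records usually reveal outcomes only for cases that the existing policy selected, and that selection may have used unrecorded information. The difference in performance, or *regret*, is then identified only up to an interval.

Guerdan et al. (2024) observed that both policies face the same unknown outcomes. Their δ-regret interval bounds the difference directly and is contained in the baseline interval obtained from separate bounds. Their main theorem gives lower bounds on the *separation*, the difference between the two widths. The following comparisons show what it leaves open.

**Example 1.1 (Graded triage).** Nurses and a model each assign patients to one of five urgency levels. The true level is established only for admitted patients, and the hospital reports macro-F1. The outcome is not binary and the measure is not linear, so unknown labels do not cancel algebraically even where the policies agree.

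**Example 1.2 (Randomized approval).** A lender proposes to approve each applicant with a probability given by a score. The same unknown default risks govern the applicants it would approve and those it would decline. Bounding these groups separately discards information.

Our approach is to measure separation by how far an admissible labeling can be moved, in a favorable direction for one policy and an unfavorable direction for the other, without leaving the uncertainty set. Our contributions are as follows.

- We prove an optimal separation theorem for general actions, outcomes, measures and uncertainty sets, and characterize the product sets on which the guarantee matches that of a linear utility (§4).
- We determine the separation exactly in the binary setting. This strengthens the earlier bound for class-conditional rates by an unbounded factor and corrects the earlier bound for utilities (§4).
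- We show that several standard causal assumptions give the full guarantee, including for continuous outcomes, and that others do not (§5).
- We derive the sharp binary regret interval for randomized policies (§5).

All proofs are in the appendices.

## 2 Related Work

Rambachan et al. (2022) bound the performance of a single predictor under selective labels. Kallus and Zhou (2018) optimize worst-case regret against a baseline policy. Ben-Michael et al. (2024) give sharp bounds on differences in classification risk between human and algorithmic decisions. The closest work is Guerdan et al. (2024), from which we take the $v$-statistics, the two intervals and the separation question.

Several recent papers compute joint bounds for particular measures. Komiyama and Matsuda (2026) obtain separate and joint widths for an additive survival loss, and Kuboyama (2026) gives certificates for additive selective risks. Fernández-Barrios et al. (2026) compute exact joint bounds for binary F1 and compare them empirically with separate bounds. Weng et al. (2026) treat macro-F1 on a fixed test set. They show that certifying a winner is coNP-complete when the number of classes varies and each record has a list of admissible labels. To our knowledge, no earlier result guarantees a quantitative separation for nonlinear multiclass measures or characterizes when such a guarantee holds.

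For linear utilities, the two intervals correspond to interval dominance and maximality in imprecise probability (Troffaes, 2007). We use two classical facts: the exchange property of submodular base polytopes (Edmonds, 1970; Fujishige, 2005), and their characterization by comonotonic additivity (Schmeidler, 1986; Škulj, 2022). Both are reproved in the form we need. Our responsiveness condition is a quantitative relative of the monotonicity axiom of Gösgens et al. (2021).

## 3 Preliminaries

Let $\mathcal A$ and $\mathcal Y$ be finite sets of actions and outcomes, with $K=|\mathcal Y|$. The status quo $\pi_0$ chooses an action $D$ from covariates $X$ and unmeasured information. The proposed policy $\pi$ chooses $T$ with known probabilities $\pi(t\mid X)$, independently of $(D,Y(1))$ given $X$. The outcome of interest $Y(1)$ may be hidden under some actions or recorded with error. Write $e_d(x)=p(D=d\mid x)$ and $\mu_d(y\mid x)=p(Y(1)=y\mid D=d,x)$.

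### 3.1 Problem Formulation

Let $v_y(t,d)=p(T=t,D=d,Y(1)=y)$. We call the vector $v(t,d)\in\mathbb R^{\mathcal Y}$ a *cell*. Its total $\rho_{td}$ is identified. The confusion matrices of the two policies are

$$C^\pi_{ay}(v)=\sum_d v_y(a,d),\qquad C^{\pi_0}_{ay}(v)=\sum_t v_y(t,a).$$

Their row sums are the identified action frequencies $\psi_a(\pi)$ and $\psi_a(\pi_0)$. A *measure* $m$ is a function of the confusion matrix. We write

$$f(v)=m(C^\pi(v)),\qquad g(v)=m(C^{\pi_0}(v)),$$

so the regret is $f-g$.

### 3.2 Partial Identification of Regret

An *uncertainty set* $\mathcal V$ is a nonempty compact set of nonnegative arrays with cell totals $\rho_{td}$. Let $\mathcal C(\pi)$ and $\mathcal C(\pi_0)$ be the sets of confusion matrices it generates. Measures are continuous on these sets, and all denominators are assumed positive.

We call $\mathcal V$ *cellwise* if it is a product $\prod_{t,d}V_{td}$ of compact convex sets. In that case, for $c\in\mathbb R^{\mathcal Y}$, put

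$$h_{td}(c)=\max_{q\in V_{td}}\langle c,q\rangle,\qquad \omega_{td}(c)=h_{td}(c)+h_{td}(-c).$$

Thus $\omega_{td}(c)$ is the width of the cell in direction $c$.

**Definition 3.1 (Regret separation).** The baseline interval is $[\min f-\max g,\ \max f-\min g]$. The δ-regret interval is $[\min(f-g),\ \max(f-g)]$. All extrema are over $\mathcal V$. Let $\underline\Delta(m)$ and $\overline\Delta(m)$ be the distances between their lower and their upper endpoints. With $\operatorname{osc}=\max-\min$, the separation is

$$\Delta(m)=\underline\Delta(m)+\overline\Delta(m)=\operatorname{osc}f+\operatorname{osc}g-\operatorname{osc}(f-g).$$

In the *binary setting*, $\mathcal A=\mathcal Y=\{0,1\}$, outcomes are observed when $D=1$, and $\mathcal V$ is a rectangle

$$\xi=v_1(0,0)\in[\xi_-,\xi_+],\qquad \zeta=v_1(1,0)\in[\zeta_-,\zeta_+],$$

with side lengths $\alpha=\xi_+-\xi_-$ and $\beta=\zeta_+-\zeta_-$. Guerdan et al. study the class-conditional rates $m_y=C_{1y}/(C_{0y}+C_{1y})$, the predictive values $m_a=C_{aa}/\psi_a$, and the utilities $m_u=\langle u,C\rangle$ with $u\ge0$. Their Theorem 4.3 states that $\Delta(m_{a=1})=0$ and

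$$\Delta(m_y)\ge\frac{2\alpha\, v_y(1,1)}{\overline\gamma_y^{\,2}},\quad \Delta(m_{a=0})\ge\frac{2\alpha}{\max\{\psi_0(\pi),\psi_0(\pi_0)\}},\quad \Delta(m_u)\ge2\alpha(u_{00}+u_{01}). \tag{1}$$

Here and below, $\overline\gamma_y$ is the largest prevalence of class $y$ over $\mathcal V$.

## 4 Regret Bound Separation

Any guarantee must depend on how much the measure reacts to labels, since a constant measure has no separation. We describe this reaction by comparison with a table $u\in\mathbb R^{\mathcal A\times\mathcal Y}$, whose rows are written $u_a$.

An *improving transfer* moves mass from an entry $(a,y)$ to an entry $(a,y')$ with $u_{ay'}>u_{ay}$. Let $\mathcal K_u$ be the cone generated by these transfers.

**Definition 4.1 (Responsive measure).** A measure is *$u$-responsive* on a set $\mathcal C$ if

$$m(C')-m(C)\ge\langle u,C'-C\rangle\quad\text{whenever } C,C'\in\mathcal C \text{ and } C'-C\in\mathcal K_u.$$

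It is *$(u,u')$-responsive* if it is $u$-responsive on $\mathcal C(\pi)$ and $u'$-responsive on $\mathcal C(\pi_0)$.

For a continuously differentiable measure on a convex set, it suffices that $\partial_{ay'}m-\partial_{ay}m\ge u_{ay'}-u_{ay}$ whenever the right side is positive. This follows by integrating along the segment from $C$ to $C'$. The condition puts no upper limit on slopes or curvature. It also allows any response to transfers between outcomes that $u$ ties, such as two different errors.

**Definition 4.2 (Reachable gain).** For either policy $\varpi\in\{\pi,\pi_0\}$, let

$$G^\varpi_u(v)=\max\big\{\langle u,C-C^\varpi(v)\rangle:\ C\in\mathcal C(\varpi),\ C-C^\varpi(v)\in\mathcal K_u\big\}.$$

Set $H(u,u')=\inf_{v\in\mathcal V}\{G^\pi_u(v)+G^{\pi_0}_{-u'}(v)\}$.

**Definition 4.3 (Submodular set).** Write $q(S)=\sum_{y\in S}q_y$. A set in $\mathbb R^{\mathcal Y}$ is *submodular* if it equals

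$$B(\nu)=\{q:\ q(\mathcal Y)=\nu(\mathcal Y),\ q(S)\le\nu(S)\text{ for all }S\subseteq\mathcal Y\}$$

for some $\nu$ with $\nu(\emptyset)=0$ and $\nu(S\cup S')+\nu(S\cap S')\le\nu(S)+\nu(S')$. We call $\mathcal V$ submodular if it is cellwise and every $V_{td}$ is submodular.

For a cellwise set, define

$$L(u,u')=\sum_{t,d}\big[\omega_{td}(u_t)+\omega_{td}(u'_d)-\omega_{td}(u_t-u'_d)\big].$$

Every summand is nonnegative. On a submodular cell, each width is computed by sorting $K$ numbers (Lemma A.1).

**Theorem 4.4 (Optimal regret separation).**

**(a) Arbitrary sets.** Every $(u,u')$-responsive measure satisfies

$$\overline\Delta(m)\ge H(u,u'),\qquad \underline\Delta(m)\ge H(-u,-u').$$

If $\psi(\pi)\ne\psi(\pi_0)$, each right side equals the infimum of its left side over all $(u,u')$-responsive measures.

**(b) Submodular sets.** If $\mathcal V$ is submodular, the two bounds in (a) sum to $L(u,u')$. Hence every $(u,u')$-responsive measure satisfies

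$$\Delta(m)\ge L(u,u'). \tag{2}$$

Equality holds if $m=\langle u,\cdot\rangle$ on $\mathcal C(\pi)$ and $m=\langle u',\cdot\rangle$ on $\mathcal C(\pi_0)$.

**(c) Necessity.** Suppose $\mathcal V$ is cellwise, $\psi(\pi)\ne\psi(\pi_0)$, and some $V_{td}$ is not submodular. Then (2) fails for some $(u,u')$-responsive measure. The tables $u,u'$ can be taken $\{0,1\}$-valued, and equal if $t=d$.

**(d) Accuracy for a given measure.** Suppose $\mathcal V$ is submodular with total variation diameter $r$, and $m$ is continuously differentiable near $\mathcal C(\pi)$ and $\mathcal C(\pi_0)$. Suppose each difference $\partial_{ay'}m-\partial_{ay}m$ varies by at most $\eta$ on each of these sets. Then $m$ is $(u,u')$-responsive for explicit tables satisfying

$$L(u,u')\le\Delta(m)\le L(u,u')+4K\eta r.$$

Part (b) has no remainder term, however large the uncertainty. Part (c) shows that this depends on the geometry of $\mathcal V$: on other sets, making a measure more responsive can reduce its separation. By part (d), the bound is exact up to $O(r^2)$ for every measure with a Lipschitz gradient.

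**Corollary 4.5 (Classification measures).** Let $\mathcal A=\mathcal Y$, let $\mathcal V$ be submodular, and let $\alpha_a$ be the length of the range of $v_a(a,a)$. If $m$ is $(u,u)$-responsive for $u=\operatorname{diag}(\kappa_a)$ with $\kappa_a\ge0$, then

$$\Delta(m)\ge2\sum_a\kappa_a\alpha_a.$$

In particular,

$$\Delta(\text{macro-F1})\ge\frac2K\sum_a\frac{\alpha_a}{\max\{\psi_a(\pi),\psi_a(\pi_0)\}+\overline\gamma_a}. \tag{3}$$

The first two inequalities in (1) are special cases (Appendix A.3). In the binary setting we can go further and find the separation exactly. Call a measure *monotone* if it cannot decrease when a false negative is relabeled as a true negative, or a false positive as a true positive. Examples are $F_\beta$ scores, the Jaccard index and balanced accuracy.

**Theorem 4.6 (Exact binary separation).** In the binary setting, every monotone measure satisfies

$$\overline\Delta(m)=\min_{\xi\in[\xi_-,\xi_+]}\big\{f(\xi_-,\zeta_+)-f(\xi,\zeta_+)+g(\xi,\zeta_+)-g(\xi_+,\zeta_+)\big\},$$

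$$\underline\Delta(m)=\min_{\xi\in[\xi_-,\xi_+]}\big\{g(\xi_-,\zeta_-)-g(\xi,\zeta_-)+f(\xi,\zeta_-)-f(\xi_+,\zeta_-)\big\}.$$

Let $n_y=v_y(0,1)+v_y(1,1)$ and $b_a=u_{a1}-u_{a0}$. Let $[z_1,z_2]$ be the range of $v_y(1,0)$, and $[\underline v_y,\overline v_y]$ the range of $v_y(0,0)$. Then

$$\Delta(m_y)=\sum_{i=1}^2\frac{\alpha\,\big[v_y(1,1)+\min\{v_y(0,1),z_i\}\big]}{(n_y+z_i+\underline v_y)(n_y+z_i+\overline v_y)},$$

$$\Delta(m_{a=0})=\frac{2\alpha}{\max\{\psi_0(\pi),\psi_0(\pi_0)\}},\qquad \Delta(m_u)=2\alpha|b_0|+\beta\big(|b_0|+|b_1|-|b_1-b_0|\big).$$

Each denominator in $\Delta(m_y)$ is at most $(\overline\gamma_y-\alpha)\overline\gamma_y$. The exact value therefore exceeds the bound in (1) by a factor of at least $\overline\gamma_y/(\overline\gamma_y-\alpha)$, which is unbounded. The term $i=2$ appears as an intermediate expression in the proof of Guerdan et al. That proof treats the two endpoints as symmetric, but the two terms generally differ.

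**Remark 4.7.** The utility inequality in (1) does not hold as stated. If all utilities equal one, both intervals are $\{0\}$, while (1) claims a separation of $4\alpha$. Its derivation lets $v_0(0,0)$ and $v_1(0,0)$ reach their upper limits together, although their sum is fixed. The correct coefficient is $|u_{00}-u_{01}|$. The two agree when $u_{00}u_{01}=0$, as for accuracy.

## 5 Mapping Causal Assumptions to Separation Guarantees

Causal assumptions restrict outcome distributions at each covariate value. We now show when these restrictions produce submodular cells.

**Assumption 5.1 (Pointwise submodular bounds).** For each $(x,d)$, the vector $\mu_d(\cdot\mid x)$ lies in a submodular set $B(\nu_{x,d})$ of probability vectors, where $\nu_{x,d}$ is measurable in $x$.

**Lemma 5.2 (Assumption mapping).** Under Assumption 5.1, $v$ lies in the submodular set $\prod_{t,d}B(\nu_{td})$, where

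$$\nu_{td}(S)=\mathbb E\big[\pi(t\mid X)\,e_d(X)\,\nu_{X,d}(S)\big].$$

If $\pi$ is deterministic, every point of this set is generated by conditional distributions satisfying the assumption.

Assumption 5.1 holds for any class-wise bounding functions $\underline\tau(y\mid x)\le\mu_d(y\mid x)\le\overline\tau(y\mid x)$. These include no-assumption bounds, lists of admissible labels, the marginal sensitivity model and instrumental variable bounds. It also holds when a bounded fraction of recorded labels may be wrong (Appendix B.1). Thus (2) applies to measurement error, an extension suggested by Guerdan et al.

For bounding functions, the outcome space need not be finite. For general $\mathcal Y$, define $\mathcal K_u$ to consist of the changes that, in each row $a$, subtract the first marginal and add the second marginal of a finite measure concentrated on $\{(y,y'):u_a(y')>u_a(y)\}$.

**Proposition 5.3 (Continuous outcomes).** Let $\mathcal Y$ be a σ-finite measure space and let $\pi$ be deterministic. Let $\mathcal V\neq\emptyset$ be generated by all jointly measurable conditional densities satisfying $\underline\tau_d(y\mid x)\le\mu_d(y\mid x)\le\overline\tau_d(y\mid x)$. Assume the bounds are nonnegative, jointly measurable and integrable in $y$. Then (2) holds for all bounded measurable $u,u'$ and all bounded $(u,u')$-responsive measures, with suprema and infima in place of extrema.

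Guerdan et al. expected an improvement whenever the agreement region is uncertain. Corollary 4.5 confirms this under class-wise bounding functions, provided $\kappa_a\alpha_a>0$ for some $a$. Under other assumptions the improvement can disappear.

**Proposition 5.4 (Loss of separation).**

(i) There is a three-class comparison whose only uncertain cell is an agreement cell, equal to an unknown mixture of two known distributions, with $\Delta(\text{macro-F1})=0$. The right side of (3) equals $1/24$ there.

(ii) For every $\Gamma>1$, there are four-class comparisons under Rosenbaum's $\Gamma$ model, and $(u,u)$-responsive measures, for which $L(u,u)$ is a fixed positive number and $\Delta(m)$ is arbitrarily small.

Finally, we return to binary outcomes and actions, with bounds $\underline\tau(x)\le\mu_0(1\mid x)\le\overline\tau(x)$. Write $\pi(x)=\pi(1\mid x)$. When $\pi$ is randomized, $\xi$ and $\zeta$ depend on the same values of $\mu_0$, so the rectangle can contain unattainable points. Define

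$$W(dx)=e_0(x)\,[\overline\tau(x)-\underline\tau(x)]\,p(dx),$$

whose total mass is $w=\alpha+\beta$. Let $\Phi(s)=\int_0^s\pi^\downarrow$, where $\pi^\downarrow$ is the decreasing rearrangement of $\pi(x)$ under $W$ on $[0,w]$.

**Theorem 5.5 (Randomized policies).** The set of attainable pairs $(\xi,\zeta)$ is

$$\mathcal V^\sharp=\{(\xi_-+s-z,\ \zeta_-+z):\ 0\le s\le w,\ \ \beta-\Phi(w-s)\le z\le\Phi(s)\}.$$

For a monotone measure, the sharp lower and upper regret bounds are

$$\min_{0\le s\le w}(f-g)\big(\xi_+-s+\Phi(s),\ \zeta_+-\Phi(s)\big),\qquad \max_{0\le s\le w}(f-g)\big(\xi_-+s-\Phi(s),\ \zeta_-+\Phi(s)\big).$$

For the negative predictive value, $\mathcal V^\sharp$ and the rectangle give the same baseline interval, and the separation over $\mathcal V^\sharp$ is

$$2\int\min\Big\{\frac{1-\pi(x)}{\psi_0(\pi)},\ \frac1{\psi_0(\pi_0)}\Big\}\,W(dx).$$

This is at least the bound in (1). It is strictly larger exactly when $\psi_0(\pi)<\psi_0(\pi_0)$ and $W(0<\pi<1)>0$.

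In particular, the minimality of the rectangle (Guerdan et al., Theorem 5.3) holds for deterministic policies but not for randomized policies in general.

## 6 Numerical Illustrations

The following values come directly from the formulas above.

**True positive rate.** Let $(\rho_{00},\rho_{01},\rho_{10},\rho_{11})=(0.80,0.05,0.05,0.10)$, $v_1(1,1)=0.04$ and $v_1(0,1)=0.01$, with hidden outcomes unrestricted. The baseline interval is $[-0.953,0.844]$ and the δ-regret interval is $[-0.2,0.4]$. Theorem 4.6 gives savings of $0.753$ at the lower endpoint and $0.444$ at the upper endpoint, for a total of $1.197$. The bound in (1) is $0.079$.

**Negative predictive value.** Let $\pi(x)\equiv1/2$ and $\psi_0(\pi_0)=0.9$. The δ-regret interval over the rectangle has width $w$. The sharp interval of Theorem 5.5 has width $w/9$ under the same assumptions. The ratio grows without bound as $\psi_0(\pi_0)\to1$.

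## 7 Conclusion

We have found the optimal endpoint guarantees for regret separation over classes of responsive measures. Among cellwise uncertainty sets, submodularity is exactly the condition under which these measures retain the separation of a linear utility. Our results concern population bounds. Finite-sample inference and closed forms for constraints that link different cells remain open here.

## Impact Statement

Shorter intervals can make pre-deployment comparisons more conclusive. They remain conditional on assumptions about hidden outcomes, and they do not establish that the chosen outcome or measure is appropriate.

## Appendix A: Regret Separation Proofs

### A.1 Two classical lemmas

For $c\in\mathbb R^{\mathcal Y}$, let $\mathcal K_c$ be the cone generated by the vectors $\mathbf 1_{y'}-\mathbf 1_y$ with $c_{y'}>c_y$.

**Lemma A.1.** For every $q\in B(\nu)$ and every $c$, some maximizer $q^*$ of $\langle c,\cdot\rangle$ over $B(\nu)$ satisfies $q^*-q\in\mathcal K_c$. The maximum equals

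$$c_{\min}\,\nu(\mathcal Y)+\int_{c_{\min}}^{c_{\max}}\nu(\{c>s\})\,ds. \tag{4}$$

*Proof.* Let $q^*$ maximize $\langle c,\cdot\rangle$ over the compact set $B(\nu)\cap(q+\mathcal K_c)$. Call $S$ *tight* if $q^*(S)=\nu(S)$. For tight $S$ and $S'$,

$$\nu(S)+\nu(S')=q^*(S\cup S')+q^*(S\cap S')\le\nu(S\cup S')+\nu(S\cap S')\le\nu(S)+\nu(S').$$

Hence their union and intersection are tight.

Suppose $c_{y'}>c_y$. By the choice of $q^*$, the point $q^*+\varepsilon(\mathbf 1_{y'}-\mathbf 1_y)$ lies outside $B(\nu)$ for every $\varepsilon>0$. So some tight set $S_{y'y}$ contains $y'$ but not $y$. For $c_{\min}\le s<c_{\max}$, the set

$$\{c>s\}=\bigcup_{y':\,c_{y'}>s}\ \bigcap_{y:\,c_y\le s}S_{y'y}$$

is therefore tight.

Every $\tilde q\in B(\nu)$ has $\langle c,\tilde q\rangle=c_{\min}\nu(\mathcal Y)+\int_{c_{\min}}^{c_{\max}}\tilde q(\{c>s\})\,ds$. This is at most (4), with equality at $q^*$. ∎

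Call $S$ a *top set* of $c$ if $c_{y'}\ge c_y$ for all $y'\in S$ and $y\notin S$.

**Lemma A.2.** Let $V$ be a nonempty compact convex set on which $q(\mathcal Y)$ is constant, with support function $h$. If $V$ is not submodular, then $h(c+\mathbf 1_S)<h(c)+h(\mathbf 1_S)$ for some $c$ and some top set $S$ of $c$.

*Proof.* Since $h$ is subadditive, the alternative is that equality always holds. Assume so, and put $\nu(S)=h(\mathbf 1_S)$.

In a chain of sets, each member is a top set of every nonnegative combination of the chain's indicators. Homogeneity and induction give

$$h\Big(\sum_i\lambda_i\mathbf 1_{S_i}\Big)=\sum_i\lambda_i\nu(S_i)$$

for every chain and all $\lambda_i\ge0$. Because $q(\mathcal Y)$ is constant, $h(c)$ equals (4) for every $c$. Also,

$$\nu(S\cup S')+\nu(S\cap S')=h(\mathbf 1_S+\mathbf 1_{S'})\le\nu(S)+\nu(S').$$

By Lemma A.1, $V$ and $B(\nu)\supseteq V$ have the same support function. Thus $V=B(\nu)$, a contradiction. ∎

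### A.2 Proof of Theorem 4.4

We have $\underline\Delta(m)=\overline\Delta(-m)$. Since $\mathcal K_{-u}=-\mathcal K_u$, a measure $m$ is $u$-responsive exactly when $-m$ is $(-u)$-responsive. Statements about the lower endpoint therefore follow from those about the upper endpoint. Definition 3.1 gives

$$\overline\Delta(m)=\inf_{v\in\mathcal V}\big\{[\max f-f(v)]+[g(v)-\min g]\big\}. \tag{5}$$

**Part (a).** Fix $v$ and let $C$ attain $G_u^\pi(v)$. Responsiveness gives

$$\max f-f(v)\ge m(C)-m(C^\pi(v))\ge G_u^\pi(v).$$

The same argument for $-m$ on $\mathcal C(\pi_0)$ gives $g(v)-\min g\ge G^{\pi_0}_{-u'}(v)$. Substituting in (5) proves the bound.

Now suppose $\psi(\pi)\neq\psi(\pi_0)$. Then $\mathcal C(\pi)$ and $\mathcal C(\pi_0)$ are disjoint compact sets, so a measure can be specified separately on each. Fix $v$. For $M>0$, define

$$m_M(C)=\begin{cases}\langle u,C\rangle-M\operatorname{dist}\big(C,\ C^\pi(v)+\mathcal K_u\big),&C\in\mathcal C(\pi),\\[2pt] \langle u',C\rangle+M\operatorname{dist}\big(C,\ C^{\pi_0}(v)+\mathcal K_{-u'}\big),&C\in\mathcal C(\pi_0).\end{cases}$$

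Adding an element of a convex cone cannot increase the distance to a translate of that cone. Hence $m_M$ is $u$-responsive on $\mathcal C(\pi)$, and $-m_M$ is $(-u')$-responsive on $\mathcal C(\pi_0)$.

Let $C_M$ maximize $m_M$ on $\mathcal C(\pi)$. Comparing with $C^\pi(v)$ shows that the distance from $C_M$ to the closed set $C^\pi(v)+\mathcal K_u$ is $O(1/M)$. Every limit point of $C_M$ thus lies in that set and in $\mathcal C(\pi)$. Since $m_M(C_M)\le\langle u,C_M\rangle$, the first bracket in (5), evaluated at $v$, has limit superior at most $G^\pi_u(v)$.

The second bracket is treated identically. Therefore

$$\limsup_{M\to\infty}\overline\Delta(m_M)\le G^\pi_u(v)+G^{\pi_0}_{-u'}(v).$$

Taking the infimum over $v$ proves optimality.

**Part (b).** Fix $v$ and apply Lemma A.1 in each cell $(t,d)$ with $c=u_t$. Since $\mathcal V$ is a product, the resulting cells form an array $v^*\in\mathcal V$. It satisfies $C^\pi(v^*)-C^\pi(v)\in\mathcal K_u$, and it maximizes $\langle u,C^\pi(\cdot)\rangle$ over $\mathcal V$. The same argument applies to $\pi_0$ with $c=-u'_d$. Thus

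$$G_u^\pi(v)=\sum_{t,d}\big[h_{td}(u_t)-\langle u_t,v(t,d)\rangle\big],\qquad G^{\pi_0}_{-u'}(v)=\sum_{t,d}\big[h_{td}(-u'_d)+\langle u'_d,v(t,d)\rangle\big].$$

Minimizing the sum cell by cell gives

$$H(u,u')=\sum_{t,d}\big[h_{td}(u_t)+h_{td}(-u'_d)-h_{td}(u_t-u'_d)\big].$$

Adding the corresponding expression for $(-u,-u')$ gives $L(u,u')$.

For the equality case, the oscillations of $f$, $g$ and $f-g$ are $\sum\omega_{td}(u_t)$, $\sum\omega_{td}(u'_d)$ and $\sum\omega_{td}(u_t-u'_d)$. This last calculation holds for every cellwise set.

**Part (c).** Apply Lemma A.2 to $V_{td}$ to obtain $c$ and $S$. Let $u_t=u'_d=\mathbf 1_S$, and let all other rows be zero. Then $L(u,u')=2\omega_{td}(\mathbf 1_S)$.

Writing $C_a$ for row $a$, define $m(C)=\langle\mathbf 1_S+c,C_t\rangle$ on $\mathcal C(\pi)$ and $m(C)=\langle\mathbf 1_S,C_d\rangle$ on $\mathcal C(\pi_0)$. This measure is $(u,u')$-responsive because $S$ is a top set of $c$.

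By the linear calculation in part (b), only cell $(t,d)$ contributes to its separation, and

$$\Delta(m)=\omega_{td}(\mathbf 1_S+c)+\omega_{td}(\mathbf 1_S)-\omega_{td}(c).$$

Lemma A.2, together with subadditivity at $-\mathbf 1_S-c$, gives $\omega_{td}(\mathbf 1_S+c)<\omega_{td}(\mathbf 1_S)+\omega_{td}(c)$. Hence $\Delta(m)<L(u,u')$.

**Part (d).** Let $J$ be the gradient of $m$ at any point of $\mathcal C(\pi)$. In each row, order the outcomes so that $J_{(1)}\le\dots\le J_{(K)}$. Define that row of $u$ by

$$u_{(1)}=0,\qquad u_{(j+1)}-u_{(j)}=(J_{(j+1)}-J_{(j)}-\eta)_+.$$

If $u_{ay'}>u_{ay}$, at least one intervening gap was reduced by $\eta$. So throughout $\mathcal C(\pi)$,

$$u_{ay'}-u_{ay}\le J_{ay'}-J_{ay}-\eta\le\partial_{ay'}m-\partial_{ay}m.$$

As $\mathcal C(\pi)$ is convex, $m$ is $u$-responsive there.

Each gap changed by at most $\eta$. The derivative of $m-\langle u,\cdot\rangle$ along any unit transfer within a row is therefore at most $(K-1)\eta+\eta=K\eta$ in absolute value. Two matrices in $\mathcal C(\pi)$ differ by such transfers of total mass at most $r$. Hence this residual has oscillation at most $K\eta r$.

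Construct $u'$ in the same way on $\mathcal C(\pi_0)$. Oscillation is a seminorm, so each residual changes $\Delta$ by at most $2K\eta r$. Together with part (b), this proves both inequalities. ∎

### A.3 Proof of Corollary 4.5

For $u=u'=\operatorname{diag}(\kappa_a)$, cell $(a,a)$ contributes $2\kappa_a\alpha_a$ to $L$. All other contributions are nonnegative.

Let $\gamma_y$ be the column sums of $C$, and let $F_y=2C_{yy}/(\psi_y+\gamma_y)\in[0,1]$. Macro-F1 is $K^{-1}\sum_yF_y$. Its derivative along a transfer from $(a,y)$ to $(a,a)$ is

$$\frac1K\Big[\frac{2-F_a}{\psi_a+\gamma_a}+\frac{F_y}{\psi_y+\gamma_y}\Big]\ge\frac1{K(\psi_a+\gamma_a)}.$$

This proves (3). ∎

To recover the first two bounds in (1), note that the binary rectangle is submodular, and take $\kappa_1=0$. Along a transfer from $(0,1)$ to $(0,0)$, the measures $m_{y=1}$ and $-m_{y=0}$ increase at rate $C_{1y}/\gamma_y^2\ge v_y(1,1)/\overline\gamma_y^{\,2}$. The negative predictive value increases at rate $1/\psi_0$. Finally, $\Delta(-m)=\Delta(m)$.

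### A.4 Proof of Theorem 4.6

Increasing $\xi$ turns true negatives into false negatives for both policies. Increasing $\zeta$ does the same for $\pi_0$, but turns false positives into true positives for $\pi$. So $g$ is nonincreasing in both variables, while $f$ is nonincreasing in $\xi$ and nondecreasing in $\zeta$.

The baseline interval is therefore

$$[f(\xi_+,\zeta_-)-g(\xi_-,\zeta_-),\ \ f(\xi_-,\zeta_+)-g(\xi_+,\zeta_+)].$$

The δ-regret interval is $[\min_\xi(f-g)(\xi,\zeta_-),\ \max_\xi(f-g)(\xi,\zeta_+)]$. Subtracting endpoints gives the first two formulas.

For the true positive rate,

$$f=\frac{v_1(1,1)+\zeta}{n_1+\zeta+\xi},\qquad g=\frac{v_1(1,1)+v_1(0,1)}{n_1+\zeta+\xi}.$$

At fixed $\zeta$, their difference is monotone in $\xi$. Each minimum is thus attained at an endpoint, and equals the smaller of the decreases of $f$ and $g$ across $[\xi_-,\xi_+]$. A function $N/(n_1+\zeta+\xi)$ decreases by

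$$\frac{N\alpha}{(n_1+\zeta+\xi_-)(n_1+\zeta+\xi_+)},$$

which gives the formula for $y=1$. For $y=0$, the functions have the same form in the variables $v_0(0,0)$ and $v_0(1,0)$, which also range over a rectangle.

The remaining formulas follow from the equality case of Theorem 4.4(b), using $\omega_{00}(c)=\alpha|c_1-c_0|$ and $\omega_{10}(c)=\beta|c_1-c_0|$. For utility, take $u'=u$. For the negative predictive value, take $u_{00}=1/\psi_0(\pi)$, $u'_{00}=1/\psi_0(\pi_0)$, and all other entries zero. ∎

## Appendix B: Assumption Mapping Proofs

### B.1 Assumptions that give submodular sets

The submodularity of probability intervals and total variation balls is known (de Campos et al., 1994; Montes et al., 2020). Both checks below use the fact that a concave function of a nonnegative additive set function is submodular.

**Class-wise bounds.** If nonempty, the set of probability vectors between $\underline\tau\ge0$ and $\overline\tau$ is $B(\nu)$ with

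$$\nu(S)=\min\{\overline\tau(S),\,1-\underline\tau(S^c)\}=\underline\tau(S)+\min\{(\overline\tau-\underline\tau)(S),\,1-\underline\tau(\mathcal Y)\}.$$

The second expression is submodular. Two standard models for a binary selection decision give such bounds.

- By Bayes' rule, the marginal sensitivity model (Tan, 2006) with confounder $Y(1)$ states that $\Lambda^{-1}\mu_1(y\mid x)\le\mu_0(y\mid x)\le\Lambda\mu_1(y\mid x)$.
- A finite instrument $Z$, independent of $Y(1)$ given $X$, gives $e_0(x)\mu_0(y\mid x)\ge\max_zp(D=1,Y(1)=y\mid x,z)-e_1(x)\mu_1(y\mid x)$ (Manski, 1990).

**Label noise.** If the recorded label has distribution $q^0$ and is wrong with probability at most $\varepsilon$, the true distribution ranges over a total variation ball. This ball is $B(\nu)$ with $\nu(S)=\min\{q^0(S)+\varepsilon,1\}$ for $S\ne\emptyset$. The submodular inequality follows from concavity for intersecting sets and from subadditivity for disjoint sets.

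### B.2 Proof of Lemma 5.2

Conditional independence gives $v(t,d)=\mathbb E[\pi(t\mid X)e_d(X)\mu_d(\cdot\mid X)]$. Integration preserves the defining constraints and submodularity, which proves the inclusion.

For sharpness we use the theorem of Edmonds (1970) that $B(\nu)$ is the convex hull of its greedy vectors. For an ordering $y_1,\dots,y_K$, the greedy vector has coordinates $\nu(\{y_1,\dots,y_j\})-\nu(\{y_1,\dots,y_{j-1}\})$.

These coordinates are linear in $\nu$. Using a fixed convex combination of greedy vectors of $\nu_{x,d}$ at every $x$ therefore produces the same combination for $\nu_{td}$. When $\pi$ is deterministic, distinct cells use disjoint sets of pairs $(x,d)$, so the choices can be made separately. ∎

### B.3 Proof of Proposition 5.3

The set $\mathcal V$ is a product over cells. The proof of (2) uses only this fact and the first conclusion of Lemma A.1, so we verify that conclusion.

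Fix a cell, a bounded measurable $c$, a covariate value $x$ and an admissible density $q$. Let $\lambda$ be the finite measure with density $\overline\tau-\underline\tau$, and put $b=1-\int\underline\tau$. Let

$$s=\inf\{s'\ge\inf c:\ \lambda(c>s')\le b\}.$$

Then $\lambda(c>s)\le b\le\lambda(c\ge s)$.

Set $q^*=\overline\tau$ on $\{c>s\}$ and $q^*=\underline\tau$ on $\{c<s\}$. The mass still needed on $\{c=s\}$ lies between the masses of the two bounds there. If it is at least the mass of $q$, supply it by a convex combination of $q$ and $\overline\tau$. Otherwise use $q$ and $\underline\tau$.

Every admissible $\tilde q$ satisfies $(c-s)(q^*-\tilde q)\ge0$, so $q^*$ maximizes $\int cq$. Moreover, $c(y')>c(y)$ whenever $q^*(y')>q(y')$ and $q^*(y)<q(y)$. If $q^*$ and $q$ differ, the measure with density

$$\frac{(q-q^*)_+(y)\,(q^*-q)_+(y')}{\int(q^*-q)_+}$$

is thus an improving transfer from $q$ to $q^*$.

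The quantile $s$ and the mixing weights are measurable in $x$. Integrating over the cell gives the required maximizer and transfer. ∎

### B.4 Proof of Proposition 5.4

**Part (i).** Let $\mathcal A=\mathcal Y=\{1,2,3\}$, and let the only nonzero cells be

$$v(2,3)=\Big(0,\frac14,\frac14\Big),\qquad v(1,1)=\Big(\frac14+\frac\theta{20},\ \frac{1-\theta}4,\ \frac\theta5\Big),\qquad\theta\in[0,1].$$

The class prevalences are $\gamma_1=\frac14+\frac\theta{20}$, $\gamma_2=\frac12-\frac\theta4$ and $\gamma_3=\frac14+\frac\theta5$. For macro-F1,

$$3f=\frac{2\gamma_1}{1/2+\gamma_1}+\frac{1/2}{1/2+\gamma_2},\qquad 3g=\frac{2\gamma_1}{1/2+\gamma_1}+\frac{1/2}{1/2+\gamma_3}.$$

Here $f$ increases in $\theta$, while

$$3g'(\theta)=\frac{1/20}{(1/2+\gamma_1)^2}-\frac{1/10}{(1/2+\gamma_3)^2}\le\frac4{45}-\frac1{10}<0.$$

Thus $\operatorname{osc}(f-g)=\operatorname{osc}f+\operatorname{osc}g$, and $\Delta=0$. The right side of (3) is $\frac23\cdot\frac{1/20}{1/2+3/10}=\frac1{24}$.

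**Part (ii).** Take trivial covariates, $p(D=1)=1/2$ and $T\equiv0$. Then $\psi(\pi)\ne\psi(\pi_0)$, and only cell $(0,0)$ is uncertain. For $0<\varepsilon<1/2$, let

$$\mu_1=(\varepsilon,\ \tfrac12-\varepsilon,\ \varepsilon,\ \tfrac12-\varepsilon),\qquad \ell_y=\mu_0(y)/\mu_1(y).$$

By Bayes' rule, the model of Rosenbaum (1987) with confounder $Y(1)$ states that $\ell_y\le\Gamma\ell_{y'}$ for all $y,y'$.

Let $S=\{1,2\}$, $u_0=\mathbf 1_S$ and $u_1=0$. The quantity $s=\mu_0(S)$ ranges over $[1/(1+\Gamma),\Gamma/(1+\Gamma)]$. Since the cell has mass $1/2$, we get $L(u,u)=(\Gamma-1)/(\Gamma+1)$.

Define

$$m(C)=\langle u,C\rangle+\frac{\Gamma}{2\varepsilon}C_{01}\ \text{ on }\mathcal C(\pi),\qquad m(C)=\langle u,C\rangle-\frac{\Gamma}{2\varepsilon}C_{03}\ \text{ on }\mathcal C(\pi_0).$$

This measure is $(u,u)$-responsive. Up to additive constants,

$$2f=(s-\tfrac12)+\tfrac\Gamma2\ell_1,\qquad 2g=(s-\tfrac12)-\tfrac\Gamma2\ell_3.$$

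The $\mu_1$-averages of $\ell$ on $S$ and on its complement are $2s$ and $2-2s$. Each $\ell_y$ is within a factor $\Gamma$ of both, so

$$\tfrac12+|s-\tfrac12|\ \le\ \tfrac\Gamma2\ell_y\ \le\ \tfrac{\Gamma^2}2-\Gamma^2|s-\tfrac12|.$$

Hence $2f$ and $-2g$ lie in $[1/2,\Gamma^2/2]$, and $\operatorname{osc}(2f)+\operatorname{osc}(2g)\le\Gamma^2-1$.

At the admissible points $\ell\propto(\Gamma,1,\Gamma,1)$ and $\ell\propto(1,\Gamma,1,\Gamma)$, the function $2(f-g)$ equals

$$\frac{\Gamma^2}{1+2\varepsilon(\Gamma-1)}\qquad\text{and}\qquad\frac{\Gamma}{\Gamma-2\varepsilon(\Gamma-1)},$$

respectively. Their difference tends to $\Gamma^2-1$ as $\varepsilon\to0$. Therefore $\Delta(m)\to0$. ∎

### B.5 Proof of Theorem 5.5

Write $\mu_0(1\mid x)=\underline\tau(x)+\theta(x)[\overline\tau(x)-\underline\tau(x)]$. Every measurable $\theta$ with values in $[0,1]$ is compatible with the observed data and the bounds. It gives

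$$\xi=\xi_-+\int(1-\pi)\theta\,dW,\qquad\zeta=\zeta_-+\int\pi\theta\,dW.$$

In particular, $\alpha=\int(1-\pi)\,dW$ and $\beta=\int\pi\,dW$.

Fix $s=\int\theta\,dW$. By the Neyman–Pearson lemma, $z=\int\pi\theta\,dW$ is largest when $\theta$ selects the largest values of $\pi$, fractionally at ties. Its maximum is $\Phi(s)$. Applying this to $1-\theta$ shows that its minimum is $\beta-\Phi(w-s)$. Convex combinations attain all intermediate values, which proves the description of $\mathcal V^\sharp$.

At fixed $s$, the confusion matrix of $\pi_0$ is fixed. Increasing $z$ lowers $\xi$ and raises $\zeta$, so it cannot decrease a monotone measure of $\pi$. The regret is therefore extremal at the two limits of $z$. Substituting these limits, and replacing $s$ by $w-s$ in the lower one, gives the stated bounds.

For the negative predictive value, put

$$A(x)=\frac{1-\pi(x)}{\psi_0(\pi)},\qquad A_0=\frac1{\psi_0(\pi_0)}.$$

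Up to constants, $f=-\int A\theta\,dW$ and $g=-\int A_0\theta\,dW$. Their extrema occur at $\theta\equiv0$ and $\theta\equiv1$, as they do on the rectangle, so the baseline is unchanged. The separation is

$$\int\big(A+A_0-|A-A_0|\big)\,dW=2\int\min\{A,A_0\}\,dW.$$

If $\psi_0(\pi)\ge\psi_0(\pi_0)$, the minimum is $A$ everywhere, and this equals the bound in (1). Otherwise $\min\{A,A_0\}\ge(1-\pi)/\psi_0(\pi_0)$, with strict inequality exactly where $0<\pi<1$. Integrating proves the last claim. ∎
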